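# On the Number of Random Features Needed for All Data Distributions at Once

Claude

*Autonomous unpublished manuscript*

**Abstract.** Leverage score sampling approximates a kernel with a nearly minimal number of random features, but only for one data distribution, which must be fixed before the features are drawn. We study approximations that hold for all distributions at once, and thus in the uniform norm. We extend leverage scores and degrees of freedom to Banach norms, and show that $O(\kappa D\log D)$ independent features suffice, where $D$ is the number of degrees of freedom and $\kappa$ is the smoothness constant of the norm. A linear program built on the same scores characterizes the best possible selection of features, up to logarithmic terms. Unlike in $L_2$, the answer depends on the expansion of the kernel. For every translation-invariant kernel on a cube of fixed dimension, Fourier features are as efficient in the uniform norm as in $L_2$, up to a logarithm. For Sobolev kernels of order $s$ in dimension $d$, they reach the uniform error $(n/\log n)^{-s/d}$, while any $n$ quadrature or Nyström features have an error of order at least $n^{1/2-s/d}$.

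## 1. Introduction

Random features replace a positive definite kernel by a finite sum of products of simple functions (Rahimi and Recht, 2007). Bach (2017) showed that about $d_\rho(\lambda)\log d_\rho(\lambda)$ features approximate the unit ball of the associated function space with squared error $\lambda$ in $L_2(d\rho)$. Here $d_\rho(\lambda)$ is the number of degrees of freedom for the data distribution $\rho$. This number is the same for all expansions of the kernel, including the one that corresponds to quadrature.

Both the sampling density and the guarantee are tied to $\rho$. Yet a main reason for using random features is that they can be drawn before any data are seen. Under covariate shift, the relevant distribution is unknown. In online learning and bandit optimization, it even depends on the features that were drawn. These settings require one set of features that works for all distributions, that is, a guarantee in the uniform norm. For Sobolev kernels, every linear approximation method with $n$ features loses a factor $n$ in squared error when going from $L_2$ to the uniform norm (see Bach, 2017, Section 5, for the quadrature case). We ask when random features avoid this loss.

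Our contributions are the following:

– In Section 2, we define leverage scores for an arbitrary norm. For the uniform norm, they are the upper envelope of the classical scores over all data distributions.

– In Section 3, we show that their integral $D(\lambda)$ controls the number of features in every smooth norm, and for every convex family of distributions on a finite set. The bound for a single distribution is the case $\kappa=1$. We also give lower bounds that hold for all choices of features and weights.

– In Section 4.1, we show that $D(\lambda)$ is of the order of the usual degrees of freedom for the Fourier expansion of any translation-invariant kernel on a cube. For Sobolev kernels, serving all distributions at once costs only a constant factor in the number of independent features.

– In Sections 4.2 and 4.3, we show that expansions are no longer interchangeable outside $L_2$. For Sobolev kernels, quadrature features are polynomially worse than Fourier features in every $L_p$ with $p>2$.

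– In Section 4.4, we obtain guarantees for learning from data that are chosen with knowledge of the features.

## 2. Random Features in General Norms

### 2.1 Kernels as expectations

We consider a probability space $(\mathcal V,\tau)$ and a kernel on a set $\mathcal X$ of the form
$$k(x,y)=\int_{\mathcal V}\varphi(v,x)\varphi(v,y)\,d\tau(v).$$
Errors are measured in a separable Banach space $E$ of functions on $\mathcal X$, whose dual norm is denoted $\|\cdot\|_*$. We assume that $v\mapsto\varphi_v=\varphi(v,\cdot)\in E$ is measurable, with $\int\|\varphi_v\|_E^2\,d\tau<\infty$.

The reproducing kernel Hilbert space (RKHS) $\mathcal F$ is the image of the operator $T:L_2(d\tau)\to E$, $Tg=\int g(v)\varphi_v\,d\tau(v)$, equipped with the quotient norm. For $\nu\in E^*$, we define
$$Q(\nu)=\int_{\mathcal V}\langle\nu,\varphi_v\rangle^2d\tau(v)=\sup_{\|f\|_{\mathcal F}\le1}\langle\nu,f\rangle^2 .$$

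A set of weighted features is a measure $\hat\tau=\sum_{i=1}^nw_i\delta_{v_i}$ with $w_i>0$. It defines $\hat k$, $\hat{\mathcal F}$ and $\hat Q$ in the same way. *Sampling from a density $q$* means drawing $v_1,\dots,v_n$ independently from $q\,d\tau$ and setting $w_i=1/(nq(v_i))$.

**Equivalent expansions.** We say that $\hat\tau$ is *$(\varepsilon,\lambda)$-equivalent* to $\tau$ in $E$ if
$$\forall\nu\in E^*,\qquad|\hat Q(\nu)-Q(\nu)|\le\varepsilon\big(Q(\nu)+\lambda\|\nu\|_*^2\big).\tag{1}$$
Throughout the paper, $\lambda>0$, $\varepsilon\in(0,1/2]$, and $\delta\in(0,1)$ is a failure probability.

Eq. (1) implies $Q(\nu)^{1/2}\le\sqrt2\,\hat Q(\nu)^{1/2}+\sqrt\lambda\,\|\nu\|_*$. This is an inequality between support functions of closed convex sets, so the Hahn–Banach theorem gives
$$\sup_{\|f\|_{\mathcal F}\le1}\ \inf_{\|\hat f\|_{\hat{\mathcal F}}\le\sqrt2}\|f-\hat f\|_E^2\le\lambda .\tag{2}$$
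The same holds with $\mathcal F$ and $\hat{\mathcal F}$ exchanged. Thus the finite model approximates the whole unit ball with bounded coefficients, and it is not richer than the original one.

### 2.2 Leverage scores

We define the leverage score of a feature and the degrees of freedom as
$$\ell(v)=\inf_{f\in\mathcal F}\ \|f\|_{\mathcal F}^2+\frac1\lambda\|\varphi_v-f\|_E^2,\qquad D(\lambda)=\int_{\mathcal V}\ell(v)\,d\tau(v).\tag{3}$$
The score measures how well *one feature* is approximated by the RKHS. Our upper bound turns this into an approximation of the *whole RKHS* by features.

We have $\ell(v)=|\varphi_v|^2$, where $|\cdot|$ is the quotient norm of the $\ell_2$-sum $L_2(d\tau)\oplus E$ under the map $(g,e)\mapsto Tg+\sqrt\lambda\,e$. Its dual norm satisfies $|\nu|_*^2=Q(\nu)+\lambda\|\nu\|_*^2$, and therefore
$$\ell(v)=\sup_{\nu\ne0}\frac{\langle\nu,\varphi_v\rangle^2}{Q(\nu)+\lambda\|\nu\|_*^2}.\tag{4}$$

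### 2.3 Examples

Our main examples are norms attached to a family $\mathcal P$ of measures on $\mathcal X$, with
$$\|f\|_E^2=\sup_{\rho\in\mathcal P}\int f^2d\rho,\qquad\|\nu\|_*^2=\inf_{\rho\in\mathcal P}\int\Big(\frac{d\nu}{d\rho}\Big)^2d\rho .\tag{5}$$
The last integral is taken to be infinite when $\nu$ has no density with respect to $\rho$.

**All distributions.** If $\mathcal X$ is a compact metric space and $\mathcal P$ is the set of all probability measures, then $E=C(\mathcal X)$, and $\|\nu\|_*$ is the total variation norm. The infimum in Eq. (5) is attained when $\rho$ is proportional to the variation of $\nu$.

**Bounded density ratios.** If $\mathcal P=\{w\,d\rho_0:\ w\ge0,\ \|w\|_{L_{p/(p-2)}(d\rho_0)}\le1\}$ with $2<p<\infty$, then $E=L_p(d\rho_0)$. Eq. (5) follows from Hölder's inequality and its equality case.

**Convex families.** If $\mathcal X$ is finite, $\mathcal P$ may be any compact convex set of distributions such that each point is charged by at least one of them. The second identity in Eq. (5) is the minimax theorem applied to $2\langle\nu,f\rangle-\int f^2d\rho$.

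**Interpretation through integral operators.** Let $\Sigma_\rho$ and $\hat\Sigma_\rho$ be the integral operators of $k$ and $\hat k$ on $L_2(d\rho)$. If $d\nu=u\,d\rho$, then $Q(\nu)=\langle u,\Sigma_\rho u\rangle_{L_2(d\rho)}$. By Eq. (5), equivalence in $E$ is thus exactly the statement
$$\forall\rho\in\mathcal P,\qquad(1-\varepsilon)(\Sigma_\rho+\lambda I)\preccurlyeq\hat\Sigma_\rho+\lambda I\preccurlyeq(1+\varepsilon)(\Sigma_\rho+\lambda I).\tag{6}$$
Similarly, Eq. (4) becomes
$$\ell(v)=\sup_{\rho\in\mathcal P}\ \langle\varphi_v,(\Sigma_\rho+\lambda I)^{-1}\varphi_v\rangle_{L_2(d\rho)}.$$
For a single distribution, we recover the scores of Bach (2017), and $D(\lambda)=d_\rho(\lambda)=\operatorname{tr}\Sigma_\rho(\Sigma_\rho+\lambda I)^{-1}$.

**Smooth norms.** A norm is *$\kappa$-smooth*, with $\kappa\ge1$, if for all $a$ and $b$,
$$\|a+b\|^2+\|a-b\|^2\le2\|a\|^2+2\kappa\|b\|^2 .$$
Hilbert norms are $1$-smooth, and $L_p$ is $(p-1)$-smooth for $2\le p<\infty$ (Ball et al., 1994). It follows directly from the definition that the property passes to subspaces, $\ell_2$-sums and quotients.

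### 2.4 Related work

**One distribution.** The analyses of Bach (2017), Avron et al. (2017) and Rudi and Rosasco (2017) rely on matrix concentration inequalities. In Hilbert norms, the logarithm can be removed by selecting the features carefully (Batson et al., 2012; Dolbeault et al., 2023).

**Envelopes of leverage scores.** By Eq. (4), $D(\lambda)$ is a total sensitivity in the sense of Langberg and Schulman (2010), whose sample sizes also involve the dimension of the function class. Avron et al. (2017, 2019) and Erdélyi et al. (2020) sample from envelopes of Fourier leverage scores. Their densities do not depend on the data, but their guarantees hold for an instance that is fixed before the draw.

**Uniform approximation.** The entrywise bound $|\hat k-k|\le\varepsilon\lambda$ implies Eq. (6), but plain sampling needs about $\lambda^{-2}$ features to reach it (Rahimi and Recht, 2007; Sriperumbudur and Szabó, 2015). Deterministic rules do better for very smooth kernels (Mutný and Krause, 2018), and Ming and Yu (2026) derive bounds in Sobolev norms from Hilbert space estimates. Neumayer and Ullrich (2026) study uniform recovery from function values, a problem governed by linear widths.

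Kashin (1977) proved that suitable subspaces beat linear methods on Sobolev balls. For subspaces spanned by characters, the underlying phenomenon goes back to Bourgain and Talagrand (see Guédon et al., 2008). For periodic Sobolev kernels, a dyadic decomposition of their results gives good Fourier subspaces, with more logarithmic factors than we need.

**Concentration.** Guédon et al. (2008) extended the inequality of Rudelson (1999) to smooth norms, and applied it to a mixture of two norms like $|\cdot|_*$. Their theorem would give Proposition 1 below with $\kappa^5$ in place of $\kappa$. The bounds of Srebro et al. (2010) would give it with a higher power of the logarithm. Our proof is self-contained. It combines covering by a mistake-driven algorithm (Zhang, 2002) with a decomposition by magnitudes in the style of Haviv and Regev (2017). Burstein et al. (2026) use a closely related entropic descent to prove restricted isometry bounds.

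## 3. Theoretical Analysis

We first give an upper bound for smooth norms, then extend it to convex families of distributions, and finally present lower bounds. We use the notation
$$n_0(\kappa,D)=C\,\frac{\log(2/\varepsilon)}{\varepsilon^2}\,D\Big[\kappa\log\frac{2D}\varepsilon+\log\frac2\delta\Big],$$
where $C$ is a sufficiently large universal constant.

### 3.1 Upper bound

Our main result is the following (see the proof in Appendices A and B.1).

**Proposition 1 (Leverage score sampling in smooth norms).** *Assume that $E$ is $\kappa$-smooth. Let $q$ be a probability density with respect to $\tau$, and let $D\ge1$ satisfy $\ell\le Dq$. If $n\ge n_0(\kappa,D)$ features are sampled from $q$, then, with probability at least $1-\delta$, they are $(\varepsilon,\lambda)$-equivalent to $\tau$ in $E$. In particular, Eq. (2) holds.*

The best density is $q\propto\ell$, for which we may take $D=\max\{1,D(\lambda)\}$. Any upper bound on $\ell$ may be used instead, and by Eq. (3) such a bound only requires one good approximation of each feature. For constant $\varepsilon$ and $\delta$, the sample size is $O(\kappa D\log2D)$, whatever the dimension of $E$.

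**Sketch of proof.** For each $\nu$, we learn the $n$ numbers $\langle\nu,\varphi_{v_i}\rangle$ by mirror descent, at successive accuracies $2^{-j}$. If $m_j$ corrections are made at accuracy $2^{-j}$, smoothness gives $\sum_j4^{-j}m_j\le\kappa$. The corrections form a short description of $\nu$, over which we take a union bound. Since all accuracies share a single budget, there is no factor for the number of scales.

### 3.2 Convex families of distributions

The norms in Eq. (5) need not be smooth, but on a finite set they are always close to smooth ones (see the proof in Appendix B.2).

**Proposition 2 (One draw for a whole family).** *Let $\mathcal X$ have $N$ points, and let $\mathcal P$ be a compact convex set of distributions on $\mathcal X$. Assume that $\ell\le Dq$ with $D\ge1$. If $n\ge n_0(9+4\log N,\,6D)$ features are sampled from $q$, then, with probability at least $1-\delta$, Eq. (6) holds simultaneously for all $\rho\in\mathcal P$.*

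The case of all distributions on a compact metric space follows by discretization. Assume that the features are $1$-Lipschitz-continuous and that $q\ge1/2$, which can be enforced by doubling $D$. Moving the mass of $\nu$ to an $\varepsilon\sqrt\lambda$-net does not increase $\|\nu\|_*$, and changes $Q^{1/2}$ and $\hat Q^{1/2}$ by at most $\varepsilon\sqrt{2\lambda}\,\|\nu\|_*$. With $N$ the size of the net, we obtain $(O(\varepsilon),\lambda)$-equivalence in $C(\mathcal X)$.

### 3.3 Lower bound

An expansion may contain expensive features that are not needed to represent the kernel. We therefore consider the linear program
$$D^*_\varepsilon(\lambda)=\inf\Big\{\int\ell\,d\tau'\ :\ \tau'\text{ is a positive measure that is }(\varepsilon,\lambda)\text{-equivalent to }\tau\Big\},$$
whose value is at most $D(\lambda)$. The following result is proved in Appendix B.3.

**Proposition 3 (Lower bounds for arbitrary features and weights).**

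*(a) Every $(\varepsilon,\lambda)$-equivalent set of features has at least $D^*_\varepsilon(\lambda)/2$ elements. If $E$ is $\kappa$-smooth, there is a $(2\varepsilon,\lambda)$-equivalent set with at most $\lceil n_0(\kappa,1+D^*_\varepsilon(\lambda))\rceil$ elements, where $\delta=1/2$.*

*(b) Assume that a compact group acts transitively on $\mathcal V$ with invariant measure $\tau$, and that $\varphi_{gv}=U_g\varphi_v$ for invertible linear isometries $U_g$ of $E$. If $\lambda\le\|T\|^2/2$, every $(\varepsilon,\lambda)$-equivalent set of features has at least $D(\lambda)/8$ elements.*

*(c) For $2<p<\infty$, there are examples in $L_p$, with $D=D(\lambda)$ arbitrarily large, for which Eq. (2) requires at least $cD(\log D)^{1-2/p}$ features. This remains true without the constraint on $\|\hat f\|_{\hat{\mathcal F}}$.*

These bounds call for a few comments:

– Statement (a) determines the optimal number of features, up to a factor $\kappa\log D^*_\varepsilon$ and a factor $2$ in the distortion. Statement (b) shows that $D(\lambda)$ itself is the answer in symmetric situations, such as quadrature on the torus or neural network features on the sphere. Both concern the two-sided property in Eq. (1).

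– For Eq. (2) alone, in the setting of Section 2.3, $n$ must be at least the number of eigenvalues of $\Sigma_\rho$ larger than $\lambda$, for every $\rho\in\mathcal P$. This number is of order $d_\rho(\lambda)$ for regularly decaying spectra (Bach, 2017, Section 4.2).

– Statement (c) uses an example of Bourgain. It shows that, in contrast with $L_2$, no selection of features reaches $O(D)$ in general.

– For independent sampling, both logarithms in Proposition 2 are needed. Take $\tau$ uniform on the $N$ Walsh functions, all distributions, and $\lambda=1/(2\sqrt N)$. Then $\ell$ is constant and $D\le2\sqrt N$. Błasiok et al. (2019, Theorem 3.1) show that $c\sqrt N\log^2N$ random Walsh functions annihilate some nonzero $\sqrt N$-sparse vector with high probability. This vector violates Eq. (1).

## 4. Dependence on the Expansion

### 4.1 Fourier features

Let $k(x,y)=\int e^{i\omega^\top(x-y)}d\tau(\omega)$, where $\tau$ is any symmetric probability measure on $\mathbb R^d$, and let $\mathcal X=[0,1]^d$. The features are $\sqrt2\cos(\omega^\top x+b)$, where $b$ is always drawn uniformly in $[0,2\pi]$.

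We denote by $d(\lambda)$ the usual degrees of freedom for the uniform distribution on $\mathcal X$. We also use the usual leverage score for the Lebesgue measure on the *doubled* cube,
$$\ell_0(\omega)=\inf_f\ \|f\|_{\mathcal F}^2+\frac1\lambda\int_{[0,2]^d}|e^{i\omega^\top x}-f(x)|^2dx,$$
where $f$ ranges over the complexified RKHS on $\mathbb R^d$. This single score dominates the scores of all distributions on $\mathcal X$ (see the proof in Appendix B.4).

**Proposition 4 (All translation-invariant kernels).** *In the uniform norm, $D(\lambda)\le2^{d+1}d(\lambda)$. Moreover, let $\lambda\le1$, and let $R\ge3$ be an integer such that $\tau(\|\omega\|_2>R)\le\varepsilon\lambda/2$. Sample*
$$n\ge C_d\,n_0\big(\log R,\,1+d(\lambda)\big)$$
*features from $q(\omega)\propto\ell_0(\omega)1_{\|\omega\|_2\le R}$, where $C_d$ depends only on $d$. With probability at least $1-\delta$, Eq. (6) holds for all distributions on $[0,1]^d$, and Eq. (2) holds in the uniform norm.*

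No regularity of $\tau$ is needed. The number of features exceeds the one required by Bach (2017) for the uniform distribution alone by a factor $O(\log R)$.

**Sobolev kernels.** For these kernels, this factor disappears. Let $s>d/2$ and $d\tau\propto(1+\|\omega\|_2^2)^{-s}d\omega$. Here $d\omega$ is either the Lebesgue measure (Matérn kernels) or the counting measure on $2\pi\mathbb Z^d$ (periodic kernels). The following result is proved in Appendix B.5.

**Proposition 5 (Exact rate for Sobolev kernels).** *Fix $\beta\in(d,2s)$, and let $L\ge2$ and $\lambda=L^{-2s}$. Sample $n\ge CL^d\log L$ features, with frequencies drawn from the distribution proportional to $(1+\|\omega\|_2/L)^{-\beta}d\omega$, where $C$ depends only on $(s,d,\beta,\varepsilon,\delta)$. With probability at least $1-\delta$, Eq. (6) holds for all distributions on $[0,1]^d$, and*
$$\sup_{\|f\|_{\mathcal F}\le1}\ \inf_{\|\hat f\|_{\hat{\mathcal F}}\le\sqrt2}\|f-\hat f\|_\infty\le L^{-s}.$$
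*Conversely, in the periodic case, draw $n\le cL^d\log L$ frequencies independently from any distribution. With probability tending to one as $L\to\infty$, some function of the unit ball is at $L_2$-distance at least $cL^{-s}$ from the span of the features.*

We thus obtain the uniform error $(n/\log n)^{-s/d}$. In the periodic case, independent Fourier features cannot do better even in $L_2$. By comparison, keeping the $n$ lowest frequencies gives a uniform error of order $n^{1/2-s/d}$, and no linear map of rank $n$ improves on this order. The function $\hat f$ must therefore depend nonlinearly on $f$. It is obtained from the convex problem in Eq. (2).

### 4.2 Quadrature and column sampling

Bach (2017) identifies quadrature with the expansion whose features are $\psi(x,\cdot)$, where $\psi$ is the kernel of $\Sigma_\rho^{1/2}$. Column sampling, also known as the Nyström method, uses the features $k(x,\cdot)$. For periodic Sobolev kernels and the uniform distribution, both can reach the rate $n^{-s/d}$ in $L_2$. This fails in every stronger $L_p$-norm (see the proof in Appendix B.6).

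**Proposition 6 (Spatial features are suboptimal).** *Consider the periodic Sobolev kernel of order $s$, and let $p\in[2,\infty]$. For arbitrary points $x_1,\dots,x_n$, let $V$ be the span of the functions $\psi(x_i,\cdot)$, or of the functions $k(x_i,\cdot)$. Then*
$$\sup_{\|f\|_{\mathcal F}\le1}\ \inf_{g\in V}\|f-g\|_{L_p}\ge c\,n^{-s/d+1/2-1/p},$$
*where $c>0$ depends only on $(s,d,p)$.*

Points that are adapted to one distribution remain efficient for that distribution. When a single set of features must serve all distributions, Propositions 5 and 6 separate the two kinds of features by a factor $\sqrt n$, up to a logarithmic term.

### 4.3 Best and worst expansions

These two behaviors are the extreme ones. We return to the setting of Proposition 2, with an arbitrary kernel, and let $\bar d(\lambda)=\max_{\rho\in\mathcal P}d_\rho(\lambda)$. The following result is proved in Appendix B.7.

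**Proposition 7 (Range of the degrees of freedom).**

*(a) Every expansion satisfies $D(\lambda)\ge\bar d(\lambda)$. The expansion whose features are the sample paths of the centered Gaussian process with covariance $k$ satisfies $D(\lambda)\le(1+4\log2N)\,\bar d(\lambda)$.*

*(b) If $\bar d(t)\le At^{-1/(2a)}$ for all $t>0$, with $a>1$, then every expansion satisfies $D(\lambda)\le C_{a,A}\,\lambda^{-1/(2a-1)}$.*

Up to logarithmic terms, every kernel thus has an expansion for which the whole family costs no more than its hardest member. Under the assumption in (b), this expansion reaches the error $n^{-a}$, and all expansions reach $n^{1/2-a}$. With $a=s/d$, these are the exponents of Fourier features and of quadrature features.

### 4.4 Learning with random features

Assume that the features are $(\varepsilon,\lambda)$-equivalent to $\tau$ in the uniform norm. The following statements are then deterministic, so that the data may depend on the features in any way.

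**Kernel matrices.** For any $x_1,\dots,x_m$, we apply Eq. (1) to $\nu=\sum_jc_j\delta_{x_j}$, for which $\|\nu\|_*^2\le m\|c\|_2^2$. The two kernel matrices then satisfy
$$(1-\varepsilon)(K+m\lambda I)\preccurlyeq\hat K+m\lambda I\preccurlyeq(1+\varepsilon)(K+m\lambda I).$$
For Sobolev kernels and $\lambda=1/m$, Proposition 5 gives this for *all* data sets of size $m$ with $O(m^{d/(2s)}\log m)$ features. The eigenvalues show that $m^{d/(2s)}$ are necessary, up to a constant. Truncating the Fourier series needs about $m^{d/(2s-d)}$ features, and the entrywise analysis of plain sampling about $m^2$.

**Online learning.** Assume that $k(x,x)\le1$ and $\lambda=1/m$, so that $\hat k(x,x)\le2$ by Eq. (1). Consider any $m$ inputs and any $m$ convex $G$-Lipschitz-continuous losses. Online gradient descent on the ball of radius $\sqrt2F$ of $\hat{\mathcal F}$ has regret at most $2FG\sqrt m$ (Zinkevich, 2003). By Eq. (2), its regret against every $f$ with $\|f\|_{\mathcal F}\le F$ is at most $3FG\sqrt m$. For Sobolev kernels, the number of features that Bach (2017) obtains for independent data therefore suffices against an adversary.

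## 5. Conclusion

We have extended leverage score sampling from Hilbert norms to smooth norms and to convex families of distributions, with lower bounds for arbitrary selections of features. The choice of the expansion, which is immaterial in $L_2$, then determines the rate. For Sobolev kernels, Fourier features serve all distributions for the price of one, while quadrature features do not.

Several questions remain open. The constant in Proposition 4 grows at least exponentially with the dimension. In $L_p$, the worst-case cost of the best selection lies between $D(\log D)^{1-2/p}$ and $D\log D$. Finally, we do not know an explicit deterministic set of frequencies that achieves the rate of Proposition 5.

## Appendix A. Concentration in Smooth Spaces

All of our sampling results rest on the following inequality.

**Proposition 8 (Empirical second moments).** *Let $(Y,|\cdot|)$ be a separable $\kappa$-smooth space. Let $X,X_1,\dots,X_n$ be i.i.d. in $Y$, with $|X|^2\le D$ almost surely and $D\ge1$. If $n\ge n_0(\kappa,D)$, then, with probability at least $1-\delta$,*
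$$\forall y\in Y^*,\qquad\Big|\frac1n\sum_{i=1}^n\langle y,X_i\rangle^2-\mathbb E\langle y,X\rangle^2\Big|\le\frac\varepsilon4\Big(\mathbb E\langle y,X\rangle^2+|y|_*^2\Big).$$

**Proof.** By homogeneity, we may assume that $|y|_*=1$, and all suprema below are over the dual unit ball. This ball is weak-* compact and metrizable, and the functions involved are weak-* continuous, so the suprema are measurable. We set
$$\theta=\frac\varepsilon{12},\qquad r=\Big\lceil\log_2\frac6\theta\Big\rceil,\qquad\alpha=\frac\theta{196(r+1)},\qquad\eta=\frac{\alpha\varepsilon}{48D},\qquad t_j=2^{-j}.$$
Let $a_i=X_i/\sqrt D$ and $h_i=\langle y,a_i\rangle\in[-1,1]$. In the first three steps, the vectors $a_i$ are fixed.

*Step 1: encoding by mirror descent.* Let $F(z)=|z|^2/2$. The function $t\mapsto F(z+ta_i)$ is convex, and by smoothness it becomes concave when $\kappa t^2/2$ is subtracted. It is therefore differentiable. Its derivative $g_i(z)$ at $t=0$ satisfies
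$$F(z+ta_i)\le F(z)+t\,g_i(z)+\kappa t^2/2 .$$

We start from $z=0$ and go through the levels $j=1,2,\dots$ in turn. At level $j$, as long as some index satisfies $|h_i-g_i(z)|>t_j$, we add $\kappa^{-1}t_j\operatorname{sign}(h_i-g_i(z))\,a_i$ to $z$.

Each update decreases $F(z)-\langle y,z\rangle$ by at least $t_j^2/(2\kappa)$. This quantity starts at $0$ and is never below $-1/2$. Hence every level terminates. If $S_j$ is the multiset of signed indices used at level $j$, then
$$\sum_{j\ge1}t_j^2\,|S_j|\le\kappa.\tag{7}$$
Let $g^j\in\mathbb R^n$ be the vector $g(z)$ at the end of level $j$, with $g^0=0$. We have $\|g^j-h\|_\infty\le t_j$. Moreover, $g^0,\dots,g^j$ depend on $y$ only through the *code* $c_j=(S_1,\dots,S_j)$.

*Step 2: decomposition of the squares.* Let $j_i$ be the first level such that $|g^j_i|\ge2t_j$. It is finite exactly when $h_i\ne0$, and then $j_i\ge1$ and $t_{j_i}\le|h_i|\le6t_{j_i}$. We define
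$$u^j_i=\begin{cases}(g^j_i)^2&\text{if }j=j_i,\\(g^j_i)^2-(g^{j-1}_i)^2&\text{if }j_i<j\le j_i+r,\\0&\text{otherwise.}\end{cases}$$
The vector $u^j$ is a function of $c_j$.

For $j\ge j_i$, we have $|g_i^j|\le2|h_i|$. Thus $|u^j_i|\le7t_j\cdot2|h_i|$ in the first case, and $|u^j_i|\le3t_j\cdot4|h_i|$ in the second. The sum over $j$ telescopes to $(g_i^{j_i+r})^2$. It follows that
$$\sum_jt_j^{-2}\|u^j\|_2^2\le196(r+1)\|h\|_2^2,\qquad\Big|h_i^2-\sum_ju^j_i\Big|\le3\cdot2^{-r}h_i^2\le\frac\theta2h_i^2 .\tag{8}$$

*Step 3: union bound over codes.* Let $\sigma\in\{-1,1\}^n$ be uniformly distributed, and let $\xi>0$. To every possible code, we assign the length
$$\Lambda(c_j)=\xi+\sum_{l\le j}\Big(\log2+4n\eta+|S_l|\log\frac1\eta\Big).$$
Summing over all multisets of signed indices gives $\sum_S\eta^{|S|}=(1-\eta)^{-2n}\le e^{4n\eta}$. Therefore $\sum_j\sum_{c_j}e^{-\Lambda(c_j)}\le e^{-\xi}$.

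We apply the Chernoff bound with parameter $\alpha/t_j^2$ to each code. With probability at least $1-e^{-\xi}$, all codes satisfy
$$\sigma^\top u^j\le\frac\alpha{2t_j^2}\|u^j\|_2^2+\frac{t_j^2}\alpha\Lambda(c_j).$$
For the codes produced by any $y$, Eq. (7) gives
$$\sum_jt_j^2\Lambda(c_j)\le\frac\xi3+\frac49(\log2+4n\eta)+\frac43\kappa\log\frac1\eta\le\xi+A,\qquad A=2\kappa\log\frac1\eta+2n\eta .$$

Let $W=\sup_y\sum_i(\sigma_i-\theta)h_i^2$. Summing over $j$ and using Eq. (8), we get $\mathbb P(\alpha W>A+\xi)\le e^{-\xi}$. Consequently, $\mathbb Ee^{\alpha W/2}\le2e^{A/2}$.

*Step 4: symmetrization.* Let $\hat M=\frac1n\sum_ih_i^2$ and $M=\mathbb E\hat M$, and define
$$Z_\pm=n\sup_y\big[\pm(\hat M-M)-\theta(\hat M+M)\big].$$
We replace $M$ by an independent copy of $\hat M$ using Jensen's inequality, and swap the $i$-th elements of the two samples according to $\sigma_i$. This gives $\mathbb Ee^{\alpha Z_\pm/4}\le\mathbb Ee^{\alpha(W+W')/4}$, where $W'$ has the same law as $W$. By the Cauchy–Schwarz inequality, the right-hand side is at most $2e^{A/2}$.

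By Markov's inequality, with probability at least $1-\delta$, all $y$ satisfy
$$|\hat M-M|\le\theta(\hat M+M)+\zeta,\qquad\zeta=\frac4{\alpha n}\Big(\kappa\log\frac1\eta+n\eta+\log\frac4\delta\Big).$$
Since $\theta\le1/3$, this implies $|\hat M-M|\le3\theta M+\frac32\zeta$. The condition $n\ge n_0(\kappa,D)$ ensures that $n\eta\ge\kappa\log(1/\eta)+\log(4/\delta)$. Thus $\frac32\zeta\le12\eta/\alpha=\varepsilon/(4D)$, and multiplying by $D$ concludes the proof. ∎

## Appendix B. Proofs

### B.1 Proof of Proposition 1

The norm $|\cdot|$ of Section 2.2 is a quotient of the $\ell_2$-sum of a Hilbert norm and a $\kappa$-smooth norm, so it is $\kappa$-smooth. Let $X=\varphi_v/\sqrt{q(v)}$, with $v$ drawn from $q\,d\tau$. Then $|X|^2=\ell(v)/q(v)\le D$. Since $\varphi_v=0$ wherever $q(v)=0$, we also have $\mathbb E\langle\nu,X\rangle^2=Q(\nu)$. Proposition 8 gives
$$|\hat Q(\nu)-Q(\nu)|\le\frac\varepsilon4\big(2Q(\nu)+\lambda\|\nu\|_*^2\big),$$
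which implies Eq. (1). ∎

### B.2 Proof of Proposition 2

Let $m_x=\max_{\rho\in\mathcal P}\rho_x$, and discard the points where it vanishes. With $\gamma=1/(2+\log N)$, we define the norm
$$\|f\|_\gamma^2=\max_{\rho\in\mathcal P}\sum_xm_x(\rho_x/m_x)^{1-\gamma}f(x)^2 .$$
For $t\in[0,1]$, we have $t\le t^{1-\gamma}\le e(t+1/N)$. Since $m_xf(x)^2\le\|f\|_E^2$ for all $x$, we get $\|f\|_E^2\le\|f\|_\gamma^2\le2e\|f\|_E^2$.

To prove smoothness, let $\rho^+$ and $\rho^-$ attain the maximum for $f+b$ and $f-b$. We write $\rho^\pm_x=\bar\rho_x(1\pm u_x)$, where the midpoint $\bar\rho$ belongs to $\mathcal P$ and $|u_x|\le1$. For $|u|\le1$, the binomial series and a comparison with $1\pm u$ give
$$\frac{(1+u)^{1-\gamma}+(1-u)^{1-\gamma}}2\le1-\frac\gamma4u^2,\qquad\Big|\frac{(1+u)^{1-\gamma}-(1-u)^{1-\gamma}}2\Big|\le|u| .$$
Hence, at each point $x$,
$$\frac12\sum_\pm(1\pm u)^{1-\gamma}(f\pm b)^2\le f^2+b^2-\frac\gamma4u^2f^2+2|ufb|\le f^2+\Big(1+\frac4\gamma\Big)b^2 .$$
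Summing with the weights $m_x(\bar\rho_x/m_x)^{1-\gamma}$ shows that $\|\cdot\|_\gamma$ is $(9+4\log N)$-smooth.

Its leverage scores are at most $2e\,\ell\le6Dq$, and its dual norm is at most $\|\cdot\|_*$. Proposition 1 for this norm thus implies Eq. (1) in $E$, which is Eq. (6). ∎

### B.3 Proof of Proposition 3

(a) Eq. (1) gives $w_i\langle\nu,\varphi_{v_i}\rangle^2\le\hat Q(\nu)\le2|\nu|_*^2$ for all $\nu$. By Eq. (4), $w_i\ell(v_i)\le2$. Summing over $i$ yields
$$2n\ge\int\ell\,d\hat\tau\ge D^*_\varepsilon(\lambda).\tag{9}$$

Conversely, take a feasible $\tau'$ with $D'=\int\ell\,d\tau'\le1+D_\varepsilon^*(\lambda)$, and let $Q'$ be its quadratic form. If $D'=0$, no feature is needed. Otherwise, we apply Proposition 8 in $(E,|\cdot|)$ to $X=\sqrt{D'/\ell(v)}\,\varphi_v$, with $v$ drawn from $\ell\,d\tau'/D'$. Since $Q'(\nu)\le2|\nu|_*^2$, we get $|\hat Q(\nu)-Q'(\nu)|\le\varepsilon|\nu|_*^2$ for all $\nu$, with positive probability. The triangle inequality gives the claim.

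(b) By Eq. (3), $\ell$ is invariant under the group, and thus identically equal to $D(\lambda)$. All translates of $\hat\tau$ satisfy Eq. (1). So does their average, which is $w\tau$ with $w=\sum_iw_i$. Hence $(1-w)Q(\nu)\le\frac12(Q(\nu)+\lambda\|\nu\|_*^2)$. The supremum of $Q(\nu)/\|\nu\|_*^2$ is $\|T\|^2\ge2\lambda$, so $w\ge1/4$. Eq. (9) then gives $2n\ge D(\lambda)/4$.

(c) Let $\mathcal X=\mathcal V=\mathbb F_2^m$, with uniform measures and $N=2^m$, and let $\varphi(v,x)=(-1)^{v\cdot x}$. Then $D=N/(1+\lambda N)\le1/\lambda$.

Assume that $n\le N/2$. For $m\ge2$, every subset of $\mathbb F_2^m$ of density at least $1/2$ contains an affine subspace with at least $m/3$ elements (Guédon et al., 2008, Lemma 4). Let $S$ be such a subspace among the unselected features, and let $\nu=\sum_{v\in S}\varphi_v$.

This function is orthogonal to the selected features, and $Q(\nu)=|S|/N$. Its absolute value is $|S|$ on a set of measure $1/|S|$, and zero elsewhere, so that $\|\nu\|_*=|S|^{1/p}$. The worst-case squared distance to the span of the features is thus at least
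$$Q(\nu)/\|\nu\|_*^2\ge(m/3)^{1-2/p}/N .$$
We choose $\lambda$ to be half of the right-hand side. Then $D\to\infty$ with $m$, and Eq. (2) requires $n>N/2\ge\frac14D(m/3)^{1-2/p}$. Finally, $m\ge\log D$. ∎

### B.4 Proof of Proposition 4

**Total mass of the scores.** Let $\Gamma=\int_{[0,2]^d}k(\cdot,x)\otimes k(\cdot,x)\,dx$, an operator on $\mathcal F$. As in the Hilbert case of Section 2.3, $\int\ell_0\,d\tau=\operatorname{tr}\Gamma(\Gamma+\lambda I)^{-1}$. We split $\Gamma=\sum_j\Gamma_j$ over the $2^d$ unit cubes. By translation invariance,
$$\int\ell_0\,d\tau=\sum_j\operatorname{tr}\Gamma_j(\Gamma+\lambda I)^{-1}\le\sum_j\operatorname{tr}\Gamma_j(\Gamma_j+\lambda I)^{-1}=2^dd(\lambda).$$

**From $L_2$-errors to uniform errors.** Let $f$ attain the infimum in $\ell_0(\omega)$, and let $u(x)=e^{i\omega^\top x}-f(x)$. For a probability density $\chi$ supported in $[0,1]^d$, we consider the operator
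$$(Pf)(x)=\int\chi(y)e^{-i\omega^\top y}f(x+y)\,dy .$$
It is a contraction of $\mathcal F$, because translations are isometries. It also leaves $e^{i\omega^\top x}$ unchanged, so the residual of $Pf$ is $Pu$. For $x\in[0,1]^d$, the Cauchy–Schwarz inequality gives
$$|Pu(x)|\le\|\chi\|_{L_2}\|u\|_{L_2([0,2]^d)} .$$
We approximate the real feature by $\sqrt2\operatorname{Re}(e^{ib}Pf)$. With $\chi$ uniform, this shows that $\ell(\omega,b)\le2\ell_0(\omega)$ in the uniform norm, which proves the first claim.

From now on, $\chi$ is a fixed smooth density. Differentiating the convolution kernel, we also get, for $x\in[0,1]^d$,
$$\|\nabla Pu(x)\|_2\le C_d(1+\|\omega\|_2)\|u\|_{L_2([0,2]^d)} .$$

**A smooth norm.** Let $p=2d\log R\ge2d$, and let $E'$ be the Sobolev space with norm
$$\|e\|_{E'}=C'_d\Big(\int_{[0,1]^d}|e|^p+\sum_{j=1}^d|R^{-1}\partial_je|^p\Big)^{1/p}.$$
It is a subspace of an $L_p$-space, and thus $(p-1)$-smooth.

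On each of the $R^d$ cubes of side $1/R$, we apply the rescaled embedding of $W^{1,2d}$ into $L_\infty$, followed by Hölder's inequality. Since $R^{d/p}=\sqrt e$, we obtain $\|\cdot\|_\infty\le\|\cdot\|_{E'}$ for a constant $C_d'$ that depends only on $d$.

Let $Y=\mathcal F+E'$, a space of functions on $[0,1]^d$, with the norm
$$|a|^2=\inf_{a=f+e}\|f\|_{\mathcal F}^2+\lambda^{-1}\|e\|_{E'}^2 .$$
This norm is $(p-1)$-smooth. The estimates above give $|\varphi_{\omega,b}|^2\le C_d\,\ell_0(\omega)$ when $\|\omega\|_2\le R$. Every signed measure satisfies $|\nu|_*^2\le Q(\nu)+\lambda\|\nu\|_*^2$, where $\|\nu\|_*$ is its total variation norm.

**Sampling.** We apply Proposition 8 to $X=\varphi_{\omega,b}/\sqrt{q(\omega)}$, for which $|X|^2\le C_d\,2^dd(\lambda)$. Its second moment $Q_R$ is the part of $Q$ that comes from $\|\omega\|_2\le R$. We have
$$0\le Q(\nu)-Q_R(\nu)\le\tau(\|\omega\|_2>R)\,\|\nu\|_*^2\le\frac\varepsilon2\lambda\|\nu\|_*^2 .$$
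Adding the sampling error and the truncation error gives Eq. (1). ∎

### B.5 Proof of Proposition 5

In this proof, constants do not depend on $L$, $j$ or $\nu$. The sampling density with respect to $\tau$ satisfies
$$q(\omega)\ge cL^{-d}(1+\|\omega\|_2/L)^{-\beta}(1+\|\omega\|_2^2)^s .$$
Let $A_0=\{\|\omega\|_2\le L\}$ and $A_j=\{2^{j-1}L<\|\omega\|_2\le2^jL\}$ for $j\ge1$. We denote by $Q_j$ and $\hat Q_j$ the corresponding parts of $Q$ and $\hat Q$, and we set $\Delta(\nu)=Q(\nu)+\lambda\|\nu\|_*^2$. For each $j$, we use Proposition 8 with a small constant accuracy $\varepsilon'$ and failure probability $\delta/(4(j+1)^2)$.

**Low frequencies.** On $[0,1]^d$, each feature belongs to $\mathcal F$, with squared norm at most $C(1+\|\omega\|_2^2)^s$. In the Matérn case, this follows from multiplying the feature by a smooth cutoff function. We take $Y=\mathcal F$ and $X=1_{A_0}\varphi_{\omega,b}/\sqrt q$. Then $\kappa=1$, $|X|^2\le CL^d$ and $|\nu|_*^2=Q(\nu)$. We obtain $|\hat Q_0-Q_0|\le\varepsilon'Q$.

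**Very high frequencies.** We choose $J=O(\log L)$ so that $\tau(\|\omega\|_2>2^JL)\le\varepsilon\delta\lambda/20$. By Markov's inequality, the sampled features beyond $2^JL$ have total weight at most $\varepsilon\lambda/10$, with probability at least $1-\delta/2$. These frequencies then contribute at most $\varepsilon\Delta/5$ to $|\hat Q-Q|$.

**Intermediate frequencies.** Let $1\le j\le J$, let $p=j+1$, and let $p'$ be the conjugate exponent. Fix a smooth even probability density supported in the unit ball, and let $\chi_j$ be its rescaling to the ball of radius $1/(2^jL)$. Its Fourier transform satisfies $\hat\chi_j\ge\cos1\ge1/2$ on $A_j$.

Let $\nu_j=\nu*\chi_j$, a function on $\Omega=[-1,2]^d$, or on the torus $\Omega$ in the periodic case. We have $\langle\nu_j,\varphi_{\omega,b}\rangle=\hat\chi_j(\omega)\langle\nu,\varphi_{\omega,b}\rangle$. Young's inequality and Plancherel's identity give
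$$\|\nu_j\|_{L_1}\le\|\nu\|_*,\qquad\|\nu_j\|_{L_2}^2\le C(2^jL)^{2s}Q(\nu).$$
By Hölder's inequality, and since $j\le p$,
$$\lambda\|\nu_j\|_{L_{p'}}^2\le\big(\lambda\|\nu\|_*^2\big)^{1-2/p}\big(C4^{sj}Q(\nu)\big)^{2/p}\le C\Delta(\nu).$$

We now take $Y=L_p(\Omega)$, which is $j$-smooth, together with
$$X=\frac{j\,1_{A_j}(\omega)\,\varphi_{\omega,b}}{\hat\chi_j(\omega)\sqrt{\lambda q(\omega)}},\qquad y=\frac{\sqrt\lambda}j\,\nu_j .$$
Then $\langle y,X\rangle^2=1_{A_j}\langle\nu,\varphi_{\omega,b}\rangle^2/q$, and
$$|X|^2\le D_j=1+Cj^22^{-(2s-\beta)j}L^d .$$
The required sample size is $O(jD_j\log2D_j)$. This is $O(L^d\log L)$ uniformly in $j\le J$, because $\beta<2s$. We obtain $|\hat Q_j-Q_j|\le\varepsilon'(Q_j+Cj^{-2}\Delta)$.

Summing over $j$ and choosing $\varepsilon'$ to be a small multiple of $\varepsilon$ gives Eq. (1) in the uniform norm.

**Converse.** There are $M\asymp L^d$ pairs $\pm\omega$ of nonzero frequencies with norm at most $L$. At least half of them have sampling probability at most $2/M$. For small enough $c$, each of these is missed with probability at least $(1-2/M)^n\ge M^{-1/2}$.

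These events are pairwise negatively correlated. By Chebyshev's inequality, one of them occurs with probability tending to one. The corresponding cosine, normalized in $\mathcal F$, is orthogonal in $L_2$ to all sampled features, and its $L_2$-norm is at least $cL^{-s}$. ∎

### B.6 Proof of Proposition 6

Up to a constant factor, the integral operator for the uniform distribution is $\Sigma=(I-\nabla^2)^{-s}$, where $\nabla^2$ is the Laplacian. The features are $\Sigma^a\delta_{x_i}$, with $a\in\{1/2,1\}$.

For a small constant $c$, some cube of side $h=cn^{-1/d}$ contains none of the points. Let $u$ be a fixed smooth bump function of height one, rescaled to this cube, and let $\nu=\Sigma^{-a}u$. Then $\nu$ is smooth, and $\langle\nu,\Sigma^a\delta_{x_i}\rangle=u(x_i)=0$. The approximation error is thus at least $Q(\nu)^{1/2}/\|\nu\|_{L_{p'}}$, where $p'$ is the conjugate exponent of $p$.

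The Fourier coefficients of $u$ are $O(h^d)$, while $\|u\|_{L_2}^2\asymp h^d$. Hence at least half of this energy lies at frequencies larger than a constant times $1/h$, and
$$Q(\nu)^{1/2}=\|\Sigma^{1/2-a}u\|_{L_2}\ge c\,h^{d/2-(2a-1)s}.$$

Let $r>as$ be an integer. The moment inequality for fractional powers of $I-\nabla^2$ on $L_{p'}$ (Haase, 2006, Section 6.6) gives
$$\|\nu\|_{L_{p'}}\le C\|u\|_{L_{p'}}^{1-as/r}\,\|(I-\nabla^2)^ru\|_{L_{p'}}^{as/r}\le Ch^{d/p'-2as}.$$
The ratio of the two quantities is at least $c\,h^{s-d/2+d/p}$. ∎

### B.7 Proof of Proposition 7

Let $k_x=k(\cdot,x)$ and $\Gamma_\rho=\sum_x\rho_x\,k_x\otimes k_x$, an operator on the finite-dimensional space $\mathcal F$. In any expansion, $\mathbb E(\sum_xc_x\varphi_v(x))^2=\|\sum_xc_xk_x\|_{\mathcal F}^2$ for all $c$. Thus $\varphi_v\in\mathcal F$ almost surely, and $\mathbb E\,\varphi_v\otimes\varphi_v=I$.

Following Kiefer and Wolfowitz (1960), let $\rho_t$ maximize $\log\det(\Gamma_\rho+tI)$ over $\mathcal P$, and let $B_t=t(\Gamma_{\rho_t}+tI)^{-1}$. The first-order optimality condition gives
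$$\forall\rho\in\mathcal P,\qquad\sum_x\rho_x\langle k_x,B_tk_x\rangle_{\mathcal F}\le t\,d_{\rho_t}(t)\le t\,\bar d(t).\tag{10}$$

(a) The lower bound holds because the integral of a supremum is at least the supremum of the integrals.

For the Gaussian expansion, we take $f=(I-B_\lambda)\varphi_v$ in Eq. (3). Then $\mathbb E\|f\|_{\mathcal F}^2\le\operatorname{tr}(I-B_\lambda)\le\bar d(\lambda)$. The residual $e=B_\lambda\varphi_v$ is centered Gaussian, and the variance of $e(x)$ is at most $\sigma_x^2=\langle k_x,B_\lambda k_x\rangle_{\mathcal F}$.

Ignoring the points where $\sigma_x=0$, we have $\mathbb E\exp(e(x)^2/4\sigma_x^2)\le\sqrt2$. Hence $\mathbb E\max_xe(x)^2/\sigma_x^2\le4\log2N$. By Eq. (10), $\mathbb E\|e\|_E^2\le4\lambda\bar d(\lambda)\log2N$, which proves the claim.

(b) Let $H_t$ be the span of the eigenvectors of $\Gamma_{\rho_t}$ with eigenvalue less than $t$. It has codimension at most $2\bar d(t)$, and the orthogonal projection onto it is dominated by $2B_t$. By Eq. (10), every $f\in H_t$ satisfies $\|f\|_E^2\le2t\,\bar d(t)\|f\|_{\mathcal F}^2$.

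Fix $t>0$, and let $t_j=2^{-j}t$ and $G_j=H_{t_0}\cap\dots\cap H_{t_j}$. These spaces decrease to $\{0\}$, and $G_{j+1}$ has codimension at most $2\bar d(t_{j+1})$ in $G_j$. Let $f$ be the projection of $\varphi_v$ onto $G_0^\perp$, so that $\mathbb E\|f\|_{\mathcal F}^2\le2\bar d(t)$. We decompose the residual along the spaces $G_j\cap G_{j+1}^\perp$, and get
$$\big(\mathbb E\|\varphi_v-f\|_E^2\big)^{1/2}\le\sum_{j\ge0}\big(4t_j\,\bar d(t_j)\,\bar d(t_{j+1})\big)^{1/2}\le C_{a,A}\,t^{(1-1/a)/2},$$
where the series converges because $a>1$. Therefore
$$D(\lambda)\le C_{a,A}\big(t^{-1/(2a)}+\lambda^{-1}t^{1-1/a}\big),$$
and the choice $t=\lambda^{2a/(2a-1)}$ gives the result. ∎
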